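\documentclass{article}
\usepackage{a4}
\usepackage{amsthm,amsmath,amssymb}

\def\RR{\mathbb{R}}
\def\Ex{\mathsf{E}}
\def\Xb{\mathbf{X}}
\def\SA{\mathcal{A}}
\def\SD{\mathcal{D}}
\def\SF{\mathcal{F}}
\def\SN{\mathcal{N}}
\def\SO{\mathcal{O}}
\def\pc{\mathsf{p}}
\def\ee{\mathrm{e}}
\def\ve{\varepsilon}
\DeclareMathOperator{\orb}{orb}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Aff}{Aff}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\Aut}{Aut}
\newcommand{\fin}{\mbox{}~\hfill$\triangleleft$}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{The price of symmetry in the quantisation of spherically symmetric distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
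Pronzato and Zhigljavsky observed that, in large dimension $d$, $2^d$ random points on a sphere of suitable radius quantise the unit sphere better than the full factorial design. We determine how much of this advantage remains when the factorial design is replaced by the best orbit of any finite orthogonal group. Fix $\lambda>1$ and $s\geq1$, and let $\mu$ be spherically symmetric, with a norm that concentrates at 1 at the Gaussian rate. As $d\to\infty$, the smallest $L_s$-mean quantisation error of an orbit with at most $\lambda^d$ points exceeds $1/\lambda$ by an amount of exact order $\log\log d/\log d$, whereas the excess is $\SO(d^{-1/2})$ for random quantisers. For solvable groups, the excess stays bounded away from zero. A design with at most $\lambda^d$ points and polynomially small excess, in particular an optimal quantiser, has exponentially many orbits under its symmetry group. The lower bounds rely on the classification of finite simple groups.
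\end{abstract}

{\bf keywords:} quantisation, spherically symmetric distribution, factorial design, transitive set, permutation code, finite linear group

\section{Introduction}

For $\mu$ a probability measure on $\RR^d$, $U\sim\mu$ and $s\geq1$, the $L_s$-mean quantisation error of a finite set (or design) $\Xb\subset\RR^d$ is $E_{\mu,s}(\Xb)=[\Ex\{\min_{x\in\Xb}\|U-x\|^s\}]^{1/s}$. Zador's theorem \cite{Zador} describes the best $n$-point designs when $d$ is fixed and $n\to\infty$. Pronzato and Zhigljavsky \cite{PZ1} consider the situation where $n^{1/d}$ is not large, and propose random quantisers uniform on a sphere; in \cite{PZ2} they optimise over all distributions of independent points. We work under their assumption that $\mu$ is spherically symmetric and
\begin{equation}\label{conc}
\mu\{|\,\|U\|-1|\geq t\}\leq2\exp(-\kappa\,d\,t^2)\quad\mbox{for all }t>0\,,
\end{equation}
with $\kappa>0$ independent of $d$. Examples are the uniform distributions on the unit sphere and in the unit ball, and $\SN(0,I_d/d)$. When $n=\lfloor\lambda^d\rfloor$ with $\lambda>1$, the limiting radius found in \cite{PZ1} is $\sqrt{1-1/\lambda^2}$ and the error tends to $1/\lambda$, which is the best possible limit; see also \cite{Sakrison}.

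In \cite[Sect.~3.2]{PZ1}, these quantisers are compared with the full factorial design $\{-b,b\}^d$. For the best $b$, its squared error tends to $1-2/\pi\simeq0.363$ instead of $1/4$, and computations show that it is beaten from $d=7$ onwards. The factorial design is \emph{transitive}: it is an orbit of a finite subgroup of the orthogonal group $O(d)$. This makes its Voronoi cells congruent and its error easy to calculate. The comparison leaves open whether the loss comes from a poor choice of group or from the symmetry itself.

We answer this question for fixed $\lambda>1$ and $s\geq1$, and for $\mu$ as above. There are constants $c,C>0$ such that, for all large $d$,
\begin{equation}\label{main}
\frac1\lambda+c\,\frac{\log\log d}{\log d}\ \leq\inf_{\Xb\ {\rm transitive},\ |\Xb|\leq\lambda^d}E_{\mu,s}(\Xb)\ \leq\ \frac1\lambda+C\,\frac{\log\log d}{\log d}\,;
\end{equation}
see Propositions~\ref{P:construction} and~\ref{P:main}. The constant gap observed in \cite{PZ1} can thus be closed without giving up transitivity, but only at a logarithmic rate. Random quantisers, whose error is $1/\lambda+\SO(d^{-1/2})$, eventually beat every transitive design. The gap remains constant for solvable groups, and hence for all regular fractions of the factorial design (Corollary~\ref{C:solvable}). Finally, for any $\beta>0$, a design with at most $\lambda^d$ points and error below $1/\lambda+d^{-\beta}$ has exponentially many orbits when $d$ is large. This applies to optimal quantisers (Corollary~\ref{C:optimal}).

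Transitive designs are the group codes of Slepian \cite{Slepian}. Their quantisation error has been studied for particular groups. Orbits of the group of all coordinate permutations \cite{BJW} perform asymptotically like entropy-coded scalar quantisers \cite{Berger}; unions of such orbits are considered in \cite{NGV}. Our upper bound uses the vector permutation codes of \cite{FBS}, with blocks of length proportional to $\log d$. The restrictions that commutativity imposes on a group code are described in \cite{Loeliger}. For arbitrary groups, the closest result is Green's theorem \cite{Green} that a transitive subset of the unit sphere has width $\SO(1/\sqrt{\log d})$. It concerns the worst direction, and hence the covering radius rather than the mean error. We know of no earlier lower bound on the mean error of general transitive designs beyond those valid for all designs. The main contribution of the paper is the lower bound in \eqref{main}.

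The proof shows that an efficient orbit must come from a group with many alternating composition factors. In the decisive case, these permute blocks of dimension $k=\SO(\log d)$ so freely that the blocks are in effect quantised separately. This costs $(\log k)/k$, the order familiar from the redundancy of block source codes \cite{ZYW}. Like Green, we use systems of imprimitivity and Collins's analysis \cite{Collins} of primitive linear groups. The use of commutators to produce elements of small support is classical, and appears for group codes in \cite{Forney}.

Section~\ref{S:defs} reduces the problem to the estimation of an affinity between two Gaussian-type measures. Section~\ref{S:construction} contains the construction. Section~\ref{S:groups} establishes the structural properties of finite orthogonal groups that we need, and Section~\ref{S:lower} derives the lower bounds. Section~\ref{S:conclusion} concludes.

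\vspace{0.3cm}
We write $\sigma=1/\lambda$, $\rho=\sqrt{1-\sigma^2}$ and $\eta_d=\log\log d/\log d$. In any dimension, $Z$ is a standard normal vector, $\gamma$ is its density, and $\varphi_v$ is the density of $Y=v+\sigma Z$. The positive constants $c$ and $C$ may change from line to line. They, and the meaning of ``$d$ large'', depend only on the fixed parameters, and never on a group or a design.

\section{Excess error, orbits and affinities}\label{S:defs}

\subsection{Definitions and reduction to the normal distribution}

\begin{definition}
The \emph{excess error} of a design $\Xb$ with $|\Xb|\leq\lambda^d$ is $\Delta(\Xb)=E_{\mu,s}(\Xb)-\sigma$. We denote by $\orb(\Xb)$ the least number of orbits on $\Xb$ of a finite subgroup of $O(d)$ preserving $\Xb$. The design is \emph{transitive} if $\orb(\Xb)=1$.
\end{definition}

At the precision required here, the choice of $\mu$ and $s$ is immaterial. Put $\SD(\Xb)=\Ex\{\dist^2(Z,\Xb)\}/d$.

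\begin{lemma}\label{L:transfer}
If $\mu$ is spherically symmetric and satisfies \eqref{conc}, then every design satisfies $|E_{\mu,s}(\Xb/\sqrt d)-\SD(\Xb)^{1/2}|\leq C/\sqrt d$.
\end{lemma}

\begin{proof}
Couple $U$ and $Z$ so that they have the same direction. By \eqref{conc}, the $L_s$-norm of $\|U-Z/\sqrt d\|$ is at most $C/\sqrt d$. The distance to a set is 1-Lipschitz, so we may replace $U$ by $Z/\sqrt d$. By Gaussian concentration, the $L_s$-norm and the $L_2$-norm of $\dist(Z,\Xb)$ both differ from its mean by at most $C$.
\end{proof}

We shall use the following standard bound for random points on a sphere.

\begin{lemma}\label{L:random}
Let $k$ be large and let $x_1,\ldots,x_{n_k}$, with $n_k=\lfloor\lambda^k\rfloor$, be independent of each other and of $Z$, and uniform on the unit sphere of $\RR^k$. Then $\Ex\{\max_j\langle Z,x_j\rangle\}\geq\sqrt k\,[\rho-C(\log k)/k]$.
\end{lemma}

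\begin{proof}
The area of a cap is at least that of its base. Hence, for $\|u\|=1$ and $0\leq a\leq1$, $\Pr\{\langle u,x_1\rangle\geq a\}\geq(1-a^2)^{(k-1)/2}/(2k)$. Choose $a$ so that the right-hand side equals $k/n_k$. Then $a=\rho-\SO((\log k)/k)$ and $\Pr\{\max_j\langle u,x_j\rangle<a\}\leq\ee^{-k}$. It remains to use $\Ex\{\|Z\|\}\geq\sqrt{k-1}$.
\end{proof}

For $k=d$, the design $\{\rho\sqrt d\,x_j\}$ therefore satisfies $\SD\leq\sigma^2+C(\log d)/d$ on average. By Lemma~\ref{L:transfer}, the random quantiser $\mathbf R=\{\rho\,x_j\}$ of \cite{PZ1} satisfies
\begin{equation}\label{random}
\Ex\{\Delta(\mathbf R)\}\leq C/\sqrt d\,.
\end{equation}

\subsection{Affinity of a design}

For an $n$-point design, define
\[
\alpha(\Xb)=\int\Big(\gamma\,\frac1n\max_{x\in\Xb}\varphi_x\Big)^{1/2}\,,\qquad\pc(\Xb)=\frac1n\int\max_{x\in\Xb}\varphi_x\,.
\]
The Cauchy--Schwarz inequality gives $\alpha^2\leq\pc\leq1$. If $\Xb=Gv$ is an orbit, the Voronoi cell of $v$ is $V=\{y:\langle y,v-gv\rangle\geq0\mbox{ for all }g\in G\}$, and
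\begin{equation}\label{cell}
\int_V\gamma=\frac1n\,,\qquad\alpha(\Xb)=\sqrt n\int_V\sqrt{\gamma\,\varphi_v}\,,\qquad\pc(\Xb)=\Pr\{Y\in V\}\,.
\end{equation}

\begin{lemma}\label{L:alpha}
(i) If $|\Xb|\leq\lambda^d$, then $\SD(\Xb)\geq\sigma^2\,[1-(4/d)\log\alpha(\Xb)]$.

(ii) If $\Xb$ is the disjoint union of $\Xb_1,\ldots,\Xb_r$ and $J\subseteq\{1,\ldots,r\}$, then
\[
\alpha(\Xb)\leq\sqrt r\,\max_{j\in J}\alpha(\Xb_j)+\max_{j\notin J}\pc(\Xb_j)^{1/2}\,,
\]
where an empty maximum is zero.
\end{lemma}

\begin{proof}
We have $\log(\varphi_x/\gamma)(Z)=d\log\lambda+\|Z\|^2/2-\|Z-x\|^2/(2\sigma^2)$. Jensen's inequality thus gives $2\log\alpha(\Xb)\geq\log(\lambda^d/n)+d/2-d\,\SD(\Xb)/(2\sigma^2)$, which proves (i). For (ii), use the subadditivity of the square root. The indices in $J$ contribute at most $\sum_{j\in J}(|\Xb_j|/n)^{1/2}\alpha(\Xb_j)$. By the Cauchy--Schwarz inequality, the others together contribute at most $[\sum_{j\notin J}(|\Xb_j|/n)\,\pc(\Xb_j)]^{1/2}$.
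\end{proof}

\subsection{Affinity after averaging over a group}

Let $\Aff(P,Q)=\int\sqrt{{\rm d}P\,{\rm d}Q}$ be the Hellinger affinity of two distributions; for random variables, it refers to their laws. Recall that $\Aff$ is multiplicative for products, concave in each argument, and jointly upper semicontinuous for weak convergence, and that it does not decrease when the same map is applied to both variables. For a finite group $G\leq O(d)$, put
\[
\psi(G,v)=\int\Big(\gamma\,\frac1{|G|}\sum_{g\in G}\varphi_{gv}\Big)^{1/2}\,.
\]

\begin{lemma}\label{L:psi}
(i) $\alpha(Gv)\leq\psi(G,v)\leq\Aff(f(Z),f(Y))$ for every $G$-invariant measurable map $f$.

(ii) If $H\leq G$, then $\psi(G,v)\leq[G:H]^{1/2}\,\psi(H,v)$.

(iii) If $\RR^d$ is the orthogonal sum of $G$-invariant subspaces $W_j$, in which $v$ has components $v_j$, then $\psi(G,v)\leq\prod_j\psi(G|_{W_j},v_j)$.

(iv) If $f:\RR^d\to\RR$ is $G$-invariant and $\sqrt d$-Lipschitz, and $\Ex\{f(Y)\}-\Ex\{f(Z)\}\geq a\,d>0$, then $\psi(G,v)\leq2\exp(-a^2d/16)$.
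\end{lemma}

\begin{proof}
For (i), bound the maximum by the sum, and note that $f(gY)=f(Y)$. For (ii), split the sum into cosets and use the subadditivity of the square root. For (iii), average further over $\prod_jG|_{W_j}$: this produces a product density and, by concavity, does not decrease the affinity. For (iv), let $t$ be the midpoint of the two means. The affinity in (i) is at most $\Pr\{f(Z)\geq t\}^{1/2}+\Pr\{f(Y)<t\}^{1/2}$, and Gaussian concentration applies.
\end{proof}

The norm is invariant under every group, and it always yields some loss. For $y\in\RR^k$, write $u(y)=(\|y\|^2-k)/\sqrt{2k}$.

\begin{lemma}\label{L:radial}
(i) Any sequence of pairs $(k,v)$ with $v\in\RR^k$ and $k\to\infty$ has a subsequence along which either $|u(Y)|\to\infty$ in probability, or $u(Y)$ converges in law to $\SN(a,1-\rho^4)$ for some $a\in\RR$.

(ii) For every $\sigma\in(0,1)$, $b(\sigma):=\sup_{k\geq1,\,v\in\RR^k}\Aff(\|Z\|,\|v+\sigma Z\|)<1$.
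\end{lemma}

\begin{proof}
The variable $u(Y)$ has mean $a_k=(\|v\|^2-\rho^2k)/\sqrt{2k}$ and variance $\sigma^4+2\sigma^2\|v\|^2/k=1-\rho^4+\SO(|a_k|/\sqrt k)$. Part (i) follows from Chebyshev's inequality if $|a_k|\to\infty$, and from the central limit theorem if $a_k$ converges.

For (ii), take a maximising sequence and pass to a subsequence. If $k\to\infty$, then $u(Z)\to\SN(0,1)$, and (i) and upper semicontinuity give the result. If $k$ is constant and $\|v\|\to\infty$, the affinity tends to zero. If $k$ is constant and $v$ converges, the two limiting laws have different tails, so their affinity is less than 1.
\end{proof}

\section{A transitive design with vanishing excess error}\label{S:construction}

We apply the random quantisers of \cite{PZ1} in a dimension proportional to $\log d$, and then permute blocks as in \cite{FBS}.

\begin{proposition}\label{P:construction}
Fix $\lambda>1$ and $s\geq1$, and let $\mu$ be spherically symmetric and satisfy \eqref{conc}. For large $d$, some orbit $\Xb$ of a group of coordinate permutations satisfies $|\Xb|\leq\lambda^d$ and $\Delta(\Xb)\leq C\eta_d$.
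\end{proposition}

\begin{proof}
Let $k=\lfloor\log d/(2\log\lambda)\rfloor$ and $m=\lfloor d/k\rfloor$, so that $n_k\leq\sqrt d$. Fix distinct unit vectors $x_1,\ldots,x_{n_k}\in\RR^k$ satisfying the bound of Lemma~\ref{L:random}. Let $p_j$ be the probability that $j$ maximises $\langle Z,x_j\rangle$, and choose integers $m_j\geq0$ with sum $m$ and $|m_j-mp_j|\leq1$. Let $\Xb'$ consist of all vectors
\[
\rho\sqrt k\,(x_{j_1},\ldots,x_{j_m},0)\in\RR^d
\]
in which each label $j$ occurs exactly $m_j$ times. The group permuting the $m$ blocks is transitive on $\Xb'$, and $|\Xb'|\leq n_k^m\leq\lambda^d$.

Split the first $mk$ coordinates of $Z\in\RR^d$ into blocks $Z_1,\ldots,Z_m$, and give each block its best label. If $j$ is used $\widehat m_j$ times, we reach a point of $\Xb'$ by changing at most $J=\sum_j|\widehat m_j-m_j|$ labels, and $\Ex\{J^2\}\leq n_k\sum_j(mp_j+1)\leq2d^{3/2}$. Each change decreases the inner product with $Z$ by at most $2\sqrt k\max_i\|Z_i\|$, and $\Ex\{\max_i\|Z_i\|^2\}\leq C\log d$. Therefore
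\[
\Ex\Big\{\max_{x\in\Xb'}\langle Z,x\rangle\Big\}\geq\rho\,mk\Big(\rho-C\frac{\log k}k\Big)-Cd^{3/4}\log d\geq\rho^2d-Cd\,\eta_d\,.
\]
Since $\|x\|^2\leq\rho^2d$ on $\Xb'$, we get $\SD(\Xb')\leq\sigma^2+C\eta_d$. By Lemma~\ref{L:transfer}, we may take $\Xb=\Xb'/\sqrt d$.
\end{proof}

\begin{remark}
Finding the nearest point of this design is an assignment problem of size $m$. As for the factorial design, and in contrast with an exhaustive search through $\lambda^d$ random points, the cost is polynomial in $d$.
\fin
\end{remark}

\section{Structure of finite orthogonal groups}\label{S:groups}

Throughout this section, $G$ is a finite subgroup of $O(d)$. The \emph{support} of a subgroup is the orthogonal complement of the space of its fixed vectors.

\subsection{Decomposition into primitive groups}\label{S:forest}

We associate with $G$ a forest of subspaces, called \emph{nodes}. The roots are the terms of an orthogonal decomposition of $\RR^d$ into irreducible invariant subspaces. Let $W$ be a node on which its stabiliser $G_W$ acts irreducibly. Suppose that $G_W$ permutes the terms of a decomposition of $W$ into two or more orthogonal non-zero subspaces. We choose such a decomposition with the fewest terms, call them the children of $W$, and take their images under $g\in G$ as the children of $gW$. Then $G_W$ induces a primitive permutation group $P_W$ on the children, and the stabiliser of a child acts irreducibly on it. If there is no such decomposition, $W$ is a leaf and we put $P_W=G_W|_W$.

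Any two nodes are nested or orthogonal. The \emph{standard representation} of $\Alt(m)$ is the space $\RR^m_0$ of vectors in $\RR^m$ with zero sum. The argument for leaves in the next lemma follows \cite{Collins} and \cite[Prop.~4.2]{Green}; we include it because we work over $\RR$.

\begin{lemma}\label{L:primitive}
Let $f$ be the number of children of $W$, or $\dim W$ if $W$ is a leaf. Then $P_W$ has normal subgroups $A_W$ and $Q_W$ such that
\[
\log[P_W:A_WQ_W]\leq C_0f^{3/4}\,,
\]
where $C_0$ is an absolute constant. The group $A_W$ is cyclic, and trivial unless $W$ is a leaf. The group $Q_W$ is trivial or isomorphic to $\Alt(m)$ with $m\geq9$. In the latter case, either $W$ has exactly $m$ children, or $W$ is a leaf and is a sum of standard representations of $Q_W$.
\end{lemma}

\begin{proof}
A primitive permutation group of degree $f$ either contains $\Alt(f)$ or has order less than $50f^{\sqrt f}$ \cite[Cor.~1.1]{Maroti}. It remains to treat a leaf; write $P=P_W$.

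A normal subgroup of $P$ has only one isotypic component in $W$, since these components are orthogonal and are permuted by $P$. Each of its complex irreducible constituents is therefore faithful. Let $A$ be maximal among the abelian normal subgroups of $P$. It acts through one faithful character and its conjugate, so $A$ is cyclic and its centraliser $P_0$ has index at most 2. By maximality, $A$ contains every abelian subgroup of $P_0$ that is normal in $P$.

The Fitting subgroup $F$ of $P_0$ thus has centre $A$. Its class is at most 2, since otherwise the penultimate non-trivial term of its lower central series would be abelian and not central. A faithful irreducible character of $F$ then has degree $[F:A]^{1/2}$ \cite[Th.~2.31]{Isaacs}, so $[F:A]\leq f^2$. The number of automorphisms of $F$ that are trivial on $A$ is at most $|\Aut(F/A)|\,|{\rm Hom}(F/A,A)|\leq f^{4\log_2f+2}$.

Let $Q_1,\ldots,Q_r$ be the components of $P_0$, with simple quotients $S_i$. A faithful irreducible representation of their product is a tensor product. Hence the $S_i$ have irreducible projective representations of degrees $f_i\geq2$ with $\prod_if_i\leq f$. The generalised Fitting subgroup $FQ_1\cdots Q_r$ contains its centraliser in $P_0$ \cite[\S31]{Aschbacher}, so this centraliser is $A$. Consequently,
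\[
[P:A]\leq2f^{4\log_2f+2}\,r!\,\prod_i|\Aut(S_i)|\,,\qquad r\leq\log_2f\,.
\]
By the classification of finite simple groups and the degree bounds of \cite{LS}, $\log|\Aut(S_i)|\leq C\log^2f_i$ unless $S_i$ is alternating. Alternating groups of degree at most $f^{2/3}$ contribute $\SO(f^{2/3}\log^2f)$ to the logarithm of the product. For large $m$, the standard representation is the only non-trivial irreducible projective representation of $\Alt(m)$ of degree at most $m^{3/2}$ \cite{Rasala,Schur}. So, for large $f$, at most one $S_i$ is alternating of degree $m>f^{2/3}$. If it exists, $Q_i\cong\Alt(m)$ is normal in $P$, acts as stated, and satisfies $|\Aut(S_i)|=2|Q_i|$; we take $Q_W=Q_i$. Otherwise, and for bounded $f$, we take $Q_W$ trivial.
\end{proof}

\subsection{Atoms}

The same composition factor of $G$ may appear at many nodes. To keep track of it, we use a notion due to Wielandt \cite{Wielandt}.

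\begin{definition}
An \emph{atom} of a finite group is a perfect subnormal subgroup $T$ with exactly one maximal normal subgroup. The corresponding non-abelian simple quotient is denoted by $S_T$.
\end{definition}

The following properties are classical; we recall their proofs.

\begin{lemma}\label{L:atoms}
(i) A surjective homomorphism $\phi:G\to\overline G$ induces a bijection, preserving $S_T$, from the atoms of $G$ not contained in $\ker\phi$ to the atoms of $\overline G$. In particular, the groups $S_T$ are the non-abelian composition factors of $G$, with multiplicities.

(ii) If $T$ and $T'$ are atoms and $T\not\leq T'$, then $T'$ normalises $T$.

(iii) $G$ has a solvable subgroup of index at most $\prod_T|S_T|$.
\end{lemma}

\begin{proof}
(i) A non-trivial image of an atom is an atom, and a subnormal subgroup which is minimal among those mapping onto a given atom is an atom. For injectivity, it is enough to show that if two subnormal subgroups $H_1,H_2$ have the same perfect image, then $H_1\cap H_2$ has this image too. We use induction on $|G|$, and may assume that $H_1$ and $H_2$ are proper and generate $G$. Take proper normal subgroups $M_i\geq H_i$. As $M_1\cap M_2$ contains $[M_1,M_2]$, it has the required image. By induction in $M_1$, so does $H_1\cap M_2$, and then, by induction in $M_2$, so does $H_1\cap H_2$. The last assertion follows by induction along a composition series.

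(ii) The normal closure $M$ of $T'$ in $\langle T,T'\rangle$ is a proper subgroup, so it does not contain $T$. For $g\in T'$, the atoms $T$ and $gTg^{-1}$ agree modulo $M$, and are equal by (i).

(iii) Let $M$ be a minimal normal subgroup, and let $J/M$ be the solvable subgroup of $G/M$ given by induction. If $M$ is abelian, take $J$. Otherwise, take $H\leq J$ minimal such that $HM=J$. Then $H\cap M$ lies in the Frattini subgroup of $H$, so $H$ is solvable. Moreover, $[J:H]\leq|M|$, and $M$ is a product of non-abelian simple groups.
\end{proof}

A node $W$ is a \emph{site} of the atom $T$ if $T$ preserves each child of each strict ancestor of $W$, and has a non-trivial image in $P_W$. The sites of $T$ are mutually orthogonal. Their sum $W_T$ contains the support of $T$; we put $w_T=\dim W_T$. Apply Lemma~\ref{L:atoms}(i) to $G_W\to P_W$. Among the atoms with site $W$, at most one maps onto $Q_W$, and the others satisfy
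\begin{equation}\label{others}
\sum_T\log|S_T|\leq C_0(\dim W)^{3/4}\,.
\end{equation}

\subsection{Small, light and heavy atoms}\label{S:heavy}

Fix $\ve>0$, let $d$ be large, and put $K=\log\log\log d$. We call an atom \emph{small} if $w_T\leq K$. Any other atom is \emph{heavy} if $\log|S_T|\geq\ve\,w_T$, and \emph{light} otherwise. These classes are invariant under conjugation.

\begin{lemma}\label{L:light}
For large $d$, $\sum_{T\ {\rm light}}\log|S_T|\leq6\,\ve d$.
\end{lemma}

\begin{proof}
For a node $W$, let $z(W)$ be the sum of $(\log|S_T|)/w_T$ over the light atoms with site $W$. The quantity to be bounded is $\sum_Wz(W)\dim W$. It thus suffices to show that the sum of $z$ along any path from a leaf to a root is at most $6\ve$. Let $d_0<d_1<\cdots$ be the dimensions along the path. Then $d_j\geq2d_{j-1}$, and a light atom having the $j$-th node as a site satisfies $w_T\geq\max\{d_j,K\}$.

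The atoms counted in \eqref{others} contribute at most $\sum_jC_0d_j^{3/4}/\max\{d_j,K\}=\SO(K^{-1/4})$. There is at most one further atom for each $j$, and for $j\geq1$ it satisfies $\log|S_T|\leq(d_j/d_{j-1})\log d_j$. The indices $j\geq1$ with $d_j\leq\sqrt K$ therefore contribute $\SO(K^{-1/2}\log K)$. Those with $d_j>\sqrt K$ and $d_{j-1}\geq\log^3d_j$ contribute at most $\sum_j\log^{-2}d_j=\SO(1/\log K)$.

At most four indices $j\geq1$ remain, because four iterations of $x\mapsto\log^3x$ take $d$ below $\sqrt K$. Each of them, and the index $j=0$, contributes less than $\ve$.
\end{proof}

Let $T$ be heavy. Since $C_0w_T^{3/4}<\ve\,w_T$, \eqref{others} shows that $T$ maps onto $Q_W$ at each of its sites. Fix an isomorphism $S_T\cong\Alt(m)$. As $\log|S_T|\geq\ve K$, the degree $m=m_T$ tends to infinity with $d$, uniformly in $T$. Every automorphism of $\Alt(m)$ is conjugation by a unique permutation. We can therefore number the children of each site that is not a leaf so that $T$ permutes them through this isomorphism. The sum of the remaining sites is $\RR^m_0\otimes\RR^a$ for some $a\geq0$.

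An element $h$ of the normaliser $N_G(T)$ permutes the sites of $T$, and acts on $S_T$ as conjugation by a permutation $\pi_h$. It maps children numbered $i$ to children numbered $\pi_h(i)$. By Schur's lemma, it acts on $\RR_0^m\otimes\RR^a$ as $\pi_h\otimes u_h$, where $h\mapsto u_h\in O(a)$ is a homomorphism trivial on $T$. We add $a$ auxiliary coordinates, so as to extend this action to $\RR^m\otimes\RR^a$. Then $W_T$ is replaced by a space
\[
\widetilde W_T=(\RR^k)^m
\]
whose $m$ \emph{blocks} are permuted by $N_G(T)$. The $i$-th block is the sum of $e_i\otimes\RR^a$ and of the children numbered $i$. Its dimension $k=k_T$ satisfies $k(m-1)\leq w_T\leq km$. As $T$ is heavy and $m!\leq m^{m-1}$,
\begin{equation}\label{km}
k\leq\frac{w_T}{m-1}\leq\frac{\log m}\ve\,.
\end{equation}

\begin{lemma}\label{L:blocks}
Let $T$ be heavy and $d$ large. For suitable orthonormal bases of the blocks, there is a finite group $B\leq O(k)$ with the following properties.

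(i) $T$ contains all even permutations of the blocks. For $b\in B$, it also contains the maps acting as $b$ on one block, as $b^{-1}$ on another, and trivially elsewhere.

(ii) Every $h\in N_G(T)$ acts as $(hy)_i=b_i\,g\,y_{\pi_h^{-1}(i)}$ for some $b_1,\ldots,b_m\in B$ and $g\in O(k)$.
\end{lemma}

\begin{proof}
Let $I$ be a set of $\lfloor m/3\rfloor$ blocks and let $T'$ be the preimage of $\Alt(I)$ in $T$. By the Jordan--Schur theorem \cite[\S36]{CR}, a finite subgroup of $O(k)$ has an abelian normal subgroup of index at most $(\sqrt{8k}+1)^{2k^2}$. By \eqref{km}, it cannot have $\Alt(I)$ as a quotient. Hence, for each block outside $I$, the kernel of the action of $T'$ on that block maps onto $\Alt(I)$. Taking commutators, we see that the intersection of these kernels also does. Thus every even permutation of $I$ is induced by an element of $T$ acting trivially outside $I$.

Take two such elements $g,g'$, for sets $I,I'$ that have exactly one block in common, both moving that block. For $x$ in that block, $gg'g^{-1}g'^{-1}$ acts as $x\mapsto gx\mapsto g'x\mapsto x$, and it is trivial outside the three blocks involved. After conjugation, we have $c_3\in T$ of order 3, inducing the cycle $(1\,2\,3)$ and trivial on the other blocks. Conjugating by elements that are trivial on blocks 1 and 2, we obtain similar elements $c_i$ inducing $(1\,2\,i)$, which all agree on block 1. Transport a basis of block 1 by the $c_i$ and $c_i^2$. The $c_i$ become permutation matrices, and they generate all even permutations of the blocks.

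Let $B=\{b\in O(k):(b,b^{-1},1,\ldots,1)\in T\}$. By double transitivity, any other pair of blocks gives the same set. It is a group, since
\[
(1,b'^{-1},b')\,(b,b^{-1},1)\,(b',1,b'^{-1})=(bb',(bb')^{-1},1)\,.
\]
This proves (i).

Write $h\in N_G(T)$ as $\Lambda\pi_h$, with $\Lambda=(h_1,\ldots,h_m)$ block diagonal. For each 3-cycle $\pi$, $T$ contains $\Lambda\pi\Lambda^{-1}\pi^{-1}$. This map is block diagonal and is trivial outside the three blocks moved by $\pi$. For $i\neq1$, choose $\pi$ with $\pi(1)=i$, so that its $i$-th entry is $h_ih_1^{-1}$. Its commutator with a 3-cycle having only $i$ in common with $\pi$ shows that $h_ih_1^{-1}\in B$. This proves (ii), with $g=h_1$.
\end{proof}

Let $N$ be the normal subgroup generated by the small and the heavy atoms. Let $\SA$ be the set of heavy atoms that are contained in no other small or heavy atom.

\begin{lemma}\label{L:maximal}
For large $d$, the spaces $W_T$, $T\in\SA$, are mutually orthogonal. There are subgroups $N\leq H\leq H_1\leq G$ such that $H_1/N$ is solvable, $H$ normalises every $T\in\SA$, $[G:H_1]\leq\ee^{6\ve d}$ and $[G:H]\leq\ee^{7\ve d}$.
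\end{lemma}

\begin{proof}
By Lemma~\ref{L:atoms}(ii), $N$ normalises each $T\in\SA$. Two distinct atoms $T,T'\in\SA$, of degrees $m$ and $m'$, have no common site $W$, as both would map onto $Q_W$. Suppose that a site of $T'$ lies in a child of a site of $T$. Then $m'-1\leq k_T\leq\ve^{-1}\log m$. As $T$ normalises $T'$, each of the $m$ children contains a site of $T'$. Hence $w_{T'}\geq m(m'-1)$, and \eqref{km} gives $m\leq\ve^{-1}\log m'$. The two inequalities are incompatible for large $m$. This proves orthogonality, and hence $|\SA|\leq d/K$.

Every atom outside $N$ is light, so Lemmas~\ref{L:atoms} and~\ref{L:light} provide $H_1$. Let $H$ be the kernel of the action of $H_1$ on $\SA$ by conjugation. A solvable permutation group of degree $q$ has order at most $24^{q/3}$ \cite{Dixon}, so $\log[H_1:H]=\SO(d/K)$.
\end{proof}

\section{Lower bounds}\label{S:lower}

We examine three situations in turn, and combine them in Section~\ref{S:general}.

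\subsection{$G$ is solvable}

\begin{proposition}\label{P:solvable}
There is $c_0=c_0(\lambda)>0$ such that $\psi(G,v)\leq\ee^{-c_0d}$ for every $d$, every finite solvable group $G\leq O(d)$ and every $v\in\RR^d$.
\end{proposition}

\begin{proof}
Put $\ell(G)=-\log\sup_v\psi(G,v)$. Lemmas~\ref{L:psi}(i) and~\ref{L:radial} give $\ell(G)\geq\ell_*:=-\log b(\sigma)>0$ for every group. By Lemma~\ref{L:psi}(iii), we may assume that $G$ is irreducible. Let $d_0<\cdots<d_r=d$ be the dimensions along a path from a leaf to the root, and put $m_j=d_j/d_{j-1}$. Let $\ell_j=\ell(G_W|_W)$ for the node $W$ of dimension $d_j$.

All the groups $Q_W$ are trivial. We apply Lemma~\ref{L:psi}(ii) and (iii) with the subgroup $A_W$ at the leaf, whose irreducible subspaces have dimension at most 2, and with the subgroup preserving each child at the other nodes. This gives
\begin{equation}\label{rec}
\ell_0\geq\ell_*d_0/2-C_0d_0^{3/4}\,,\qquad\ell_j\geq m_j\ell_{j-1}-C_0m_j^{3/4}\,.
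\end{equation}
In particular, $\ell_j-2C_0\geq m_j(\ell_{j-1}-2C_0)$, so $(\ell_j-2C_0)/d_j$ is non-decreasing.

We claim that there is $d_*=d_*(\lambda)$ such that $\ell(G)\geq2C_0+1$ for all irreducible solvable groups in dimension $d\geq d_*$. Otherwise, take a sequence of counterexamples with $d\to\infty$, and vectors $v$ with $\psi(G,v)\geq\ee^{-2C_0-1}$. All the $\ell_j$ are then less than $2C_0+1$. By \eqref{rec}, $d_0$ and all the $m_j$ are bounded, so $r\to\infty$.

Fix $h\geq1$. Along a subsequence, the top $h$ generations of the tree below the root have a fixed shape. They end in $M$ nodes, whose dimension tends to infinity. Let $\mathbf u(y)\in\RR^M$ list the values of $u$ on the components of $y$ in these nodes; $G$ permutes the coordinates of $\mathbf u$. For $0\leq i\leq h$, consider the vectors of $\RR^M$ that are constant on the descendants of each node of generation $i$. These subspaces form a strictly increasing invariant chain. Thus $\RR^M$ is the orthogonal sum of $h+1$ fixed non-zero invariant subspaces, and the norms of the projections of $\mathbf u(y)$ onto them are $G$-invariant.

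Now $\mathbf u(Z)\to\SN(0,I_M)$. No coordinate of $\mathbf u(Y)$ can escape to infinity along a subsequence, since $\psi(G,v)$ would then tend to zero. By Lemma~\ref{L:radial}(i), we may assume that $\mathbf u(Y)\to\SN(a,(1-\rho^4)I_M)$. Under both limiting laws, the $h+1$ projections are independent. Upper semicontinuity gives $\ee^{-2C_0-1}\leq b(\sqrt{1-\rho^4})^{h+1}$, which is false for large $h$. The claim is proved.

If $d<d_*$, then $\ell(G)\geq\ell_*d/d_*$. Otherwise, take the first $j$ with $d_j\geq d_*$. The claim and \eqref{rec} give
\[
\ell_j\geq\max\big\{2C_0+1,\ \ell_*d_j/(2d_*)-C_0d_j^{3/4}\big\}\,.
\]
Hence $(\ell_j-2C_0)/d_j\geq c$, and monotonicity gives $\ell(G)\geq c\,d$.
\end{proof}

Lemmas~\ref{L:psi}(i), \ref{L:alpha} and~\ref{L:transfer} now yield the following.

\begin{corollary}\label{C:solvable}
Fix $\lambda>1$ and $s\geq1$, and let $\mu$ be spherically symmetric and satisfy \eqref{conc}. For large $d$, if $|\Xb|\leq\lambda^d$ and $\Xb$ is a union of at most $\ee^{c_0d}$ orbits of a finite solvable subgroup of $O(d)$, then $\Delta(\Xb)\geq c$.
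\end{corollary}

\subsection{$G$ has many subgroups with small support}

\begin{lemma}\label{L:small}
There is $\delta_0=\delta_0(\lambda)>0$ such that, if $d$ is large and $\alpha(Gv)\geq\ee^{-\delta_0d}$, the following hold.

(i) $\|v\|^2\leq d$.

(ii) Suppose that $G$ has a family of subgroups whose supports have dimension at most $2K$, each support being orthogonal to the supports of all but at most $K^3$ members of the family. Suppose also that there are $r\geq d/8$ orthonormal vectors $e_j$, each lying in one of the supports. Then $\pc(Gv)\leq\exp(-d/\sqrt{\log d})$.
\end{lemma}

\begin{proof}
Part (i) follows from Lemma~\ref{L:psi}(iv) with $f(y)=\sqrt d\,\|y\|$. For (ii), consider the invariant and $\sqrt d$-Lipschitz function
\[
f(y)=\frac1{|G|}\sum_{g\in G}\sum_{j=1}^r\cos\langle y,ge_j\rangle\,.
\]
We have $\Ex\{f(Z)\}=r\,\ee^{-1/2}$ and $\Ex\{f(Y)\}=\ee^{-\sigma^2/2}f(v)$. If $\delta_0$ is small enough, Lemma~\ref{L:psi}(iv) forces $f(v)\leq(1-c)\,r$. So, for some $g$, at least $c\,d$ of the numbers $\langle v,ge_j\rangle$ are non-zero. We conjugate the family by $g$. Then $v$ has a non-zero projection on the supports of at least $c\,d/K$ members, and we can select $c\,d/K^4$ of these with mutually orthogonal supports. By (i), at least half of the corresponding projections have squared norm at most $CK^4$.

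In each of these subgroups, choose an element $g'$ with $g'v\neq v$. The vector $v-g'v$ lies in the support of the subgroup. The events $\{\langle Y,v-g'v\rangle<0\}$ are therefore independent, and each has probability at least $\exp(-CK^4)$. None of them occurs when $Y\in V$. Hence $\pc(Gv)\leq\exp(-c\,dK^{-4}\ee^{-CK^4})$, and $K^4=o(\log\log d)$.
\end{proof}

\subsection{$G$ permutes blocks of large dimension}\label{S:blocks}

Let $T$ be a heavy atom with $k=k_T>K$, and let $m=m_T$ and $B$ be as in Lemma~\ref{L:blocks}. We extend $v$ by zero on the auxiliary coordinates, and extend $Z$ and $Y$ accordingly. Let $v_1,\ldots,v_m$ be the blocks of $v$ in $\widetilde W_T$. We call block $i$ \emph{ordinary} if $\|v_i\|\leq k$.

Partition the ordinary blocks into classes according to the orbit $Bv_i$. Suppose that class $a$ contains $m_a$ blocks and corresponds to an orbit of $n_a$ points. Give each point $x$ of that orbit the weight $\omega(x)=m_a/(m\,n_a)$, so that $\sum_x\omega(x)\leq1$. For ordinary blocks, define
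\[
\xi_i(y)=\log\frac{\omega(v_i)\,\varphi_{v_i}(y_i)}{\gamma(y_i)}\,,\qquad\Xi_T(y)=\sum_{i\ {\rm ordinary}}\max\{\xi_i(y),0\}\,.
\]
The $\xi_i$ are shifted information densities, a standard tool in converse coding theorems (see, e.g., \cite{KV}). The next two lemmas show that, on the Voronoi cell, few of them can be very positive and few can be very negative. On the other hand, the variables $\xi_i(Y)$ are independent and widely spread. Indeed, completing the square gives
\begin{equation}\label{chi}
\xi_i(Y)={\rm constant}-(\rho^2/2)\,\|Z_i-z_i\|^2
\end{equation}
for some fixed $z_i\in\RR^k$. As $\|Z_i-z_i\|^2$ has an independent $\chi^2_{k-1}$ summand, the density of $\xi_i(Y)$ is at most $C/\sqrt k$.

Let $V_T\supseteq V$ be the Voronoi cell of $v$ in the orbit $Tv$. Membership of $V_T$ depends only on the component in $W_T$.

\begin{lemma}\label{L:positive}
Let $\SF\subseteq\SA$ consist of atoms with $k_T>K$, let $M=\sum_{T\in\SF}m_T$, and let $J\leq G$ normalise every $T\in\SF$. For large $d$ and $0<\theta\leq1$,
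\[
\alpha(Gv)^2\leq C^M\,[G:J]^\theta\prod_{T\in\SF}\Ex\big\{1_{V_T}(Y)\,\ee^{-\theta\,\Xi_T(Y)}\big\}\,.
\]
\end{lemma}

\begin{proof}
We first show that, for each $T\in\SF$,
\begin{equation}\label{maxh}
\Ex\Big\{\max_{h\in J}\ee^{\Xi_T(hZ)}\Big\}\leq C^m\,.
\end{equation}
The function $\chi(z)=\max\{1,\max_x\omega(x)\varphi_x(z)/\gamma(z)\}$ on $\RR^k$ is $B$-invariant. By Lemma~\ref{L:blocks}(ii), the maximum in \eqref{maxh} is at most $\sup_{g\in O(k)}\prod_{i=1}^m\chi(gZ_i)$. Take a $k^{-2}$-net of $O(k)$ for the operator norm with at most $(3k^2)^{k^2}$ elements; by \eqref{km}, this number is at most $2^m$. If $\|g-g_0\|\leq k^{-2}$, then, since all the weighted points satisfy $\|x\|\leq k$, we have $\chi(gz)\leq\chi^*(g_0z)$, where
\[
\chi^*(z)=1+\sum_x\omega(x)\,\frac{\varphi_x(z)}{\gamma(z)}\,\exp\Big(\frac{\|z-x\|}{k\sigma^2}\Big)\,.
\]
As $\Ex\{\chi^*(Z_i)\}\leq C$, summation over the net proves \eqref{maxh}.

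Add the auxiliary coordinates of all $T\in\SF$ to $\RR^d$; the group $J$ acts on the enlarged space. We replace $V$ by its product with the space of these coordinates. There are at most $M$ of them, so the expression of $\alpha(Gv)$ in \eqref{cell} changes by a factor of at most $C^M$. With $\Xi=\sum_T\Xi_T$, the Cauchy--Schwarz inequality, and Jensen's inequality for the probability density $n\gamma1_V$, give
\[
\alpha(Gv)^2\leq C^M\Big(n\int_V\ee^{\Xi}\gamma\Big)^\theta\int_V\ee^{-\theta\,\Xi}\varphi_v\,.
\]
The images of $V$ under $J$ are $|Jv|$ cells with disjoint interiors, and $n\leq[G:J]\,|Jv|$. Therefore
\[
n\int_V\ee^\Xi\gamma\leq[G:J]\ \Ex\Big\{\max_{h\in J}\ee^{\Xi(hZ)}\Big\}\leq[G:J]\,C^M\,,
\]
by \eqref{maxh} and the orthogonality of the $\widetilde W_T$. For the remaining integral, use $V\subseteq\bigcap_TV_T$ and independence.
\end{proof}

For a set $I$ of ordinary blocks of $T$, let $T_I$ be the subgroup of $T$ acting trivially outside $I$. Let $V_I\supseteq V_T$ be the Voronoi cell of $v$ in $T_Iv$. Membership of $V_I$ depends only on the blocks in $I$.

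\begin{lemma}\label{L:negative}
For $0\leq t\leq k$ and every integer $q\geq0$,
\[
\sum_{|I|=q}\Pr\{Y\in V_I\mbox{ and }\xi_i(Y)\leq-t\mbox{ for all }i\in I\}\leq\ee^{Ck^2}\Big(\frac{m^q}{q!}\Big)^2\ee^{-tq}\,.
\]
\end{lemma}

\begin{proof}
The case $q=0$ is trivial. Suppose that $I$ has $q_a$ blocks in class $a$, and fix $i_0\in I$. Even permutations of $I$ produce at least half of the $q!/\prod_aq_a!$ arrangements of the classes. After such a permutation, Lemma~\ref{L:blocks}(i) allows all the $v_i$ with $i\neq i_0$ to be moved independently within their $B$-orbits, the inverse elements acting on the block that holds $v_{i_0}$. Hence
\[
\frac1{\Pr\{Z\in V_I\}}=|T_Iv|\geq\frac{q!}{2\prod_aq_a!}\prod_{i\in I\setminus\{i_0\}}|Bv_i|\,.
\]
On the event considered, $\varphi_{v_i}/\gamma\leq\ee^{-t}/\omega(v_i)$ for $i\in I\setminus\{i_0\}$. For $i_0$, we use instead
\[
\sup(\varphi_{v_{i_0}}/\gamma)=\lambda^k\exp\big(\|v_{i_0}\|^2/(2\rho^2)\big)\leq\ee^{Ck^2}\,.
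\]
Since $t\leq k$ and $m_a\leq m$, the probability of the event is at most
\[
\ee^{Ck^2}\,\ee^{-tq}\,\frac{m^q}{q!}\prod_a\frac{q_a!}{m_a^{q_a}}\,.
\]
At most $\prod_am_a^{q_a}/q_a!$ sets $I$ have given counts $(q_a)$, and the number of possible counts is at most $\binom mq\leq m^q/q!$.
\end{proof}

We now fix the parameters. Given $\beta\in(0,1/4]$, put $C_1=2+64/\rho^4$ and $\tau=200\,\ve$, where $\ve\in(0,1)$ is so small that
\begin{equation}\label{params}
\ve\leq c_0/16\,,\qquad4C_1\tau\leq1\,,\qquad C_1\tau^2/\ve\leq\beta/2\,.
\end{equation}
We call a block \emph{fragile} if it is ordinary and $\Pr\{\xi_i(Y)\leq-\tau k\}\geq\exp(-C_1\tau^2k)$.

\begin{lemma}\label{L:fragile}
Let $d$ be large and let $T$ be heavy, with $k>K$.

(i) An ordinary block that is not fragile satisfies $\Ex\{\ee^{-\tau\max\{\xi_i(Y),0\}}\}\leq5\,\ee^{-\tau^2k}$.

(ii) If at least $m/2$ blocks are fragile, then
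\[
\Pr\{Y\in V_T\}\leq\exp(-k\,m^{1-\beta})\qquad\mbox{and}\qquad\Ex\big\{1_{V_T}(Y)\,\ee^{-\Xi_T(Y)}\big\}\leq\ee^{3m}k^{-m/5}\,.
\]
\end{lemma}

\begin{proof}
(i) Put $\nu=8\tau/\rho^2\leq1/2$. In \eqref{chi}, replace $Z_i$ by $Z_i+\sqrt\nu\,Z'$, where $Z'$ is an independent standard normal vector. Given $Z_i$, with probability at least $1/4$ we have both $\|Z'\|^2\geq k/2$ and $\langle Z',Z_i-z_i\rangle\geq0$, and then $\xi_i$ decreases by at least $2\tau k$. The likelihood ratio of $\SN(0,(1+\nu)I_k)$ with respect to $\SN(0,I_k)$ has second moment $(1-\nu^2)^{-k/2}\leq\ee^{\nu^2k}$. By the Cauchy--Schwarz inequality,
\[
\Pr\{\xi_i(Y)\leq\tau k\}\leq4\,\ee^{\nu^2k/2}\,\Pr\{\xi_i(Y)\leq-\tau k\}^{1/2}\leq4\,\ee^{-\tau^2k}\,,
\]
since $C_1\tau^2=\nu^2+2\tau^2$. This implies (i).

(ii) Put $p=\exp(-C_1\tau^2k)$ and $q=\lceil pm/4\rceil$. By \eqref{km} and \eqref{params}, $p\geq m^{-\beta/2}$. The number of ordinary blocks with $\xi_i(Y)\leq-\tau k$ has mean at least $pm/2$. By Chernoff's bound, it is less than $q$ with probability at most $\ee^{-pm/16}$. By Lemma~\ref{L:negative}, the probability that it is at least $q$ and that $Y\in V_T$ is at most
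\[
\ee^{Ck^2}\big[(4\ee/p)^2\,\ee^{-\tau k}\big]^q\leq\ee^{Ck^2}\big[16\,\ee^{2-\tau k/2}\big]^q\leq\ee^{Ck^2-pm/4}\,.
\]
Since $k=\SO(\log m)$, the first bound follows.

For the second, take $t=\log k$ and decompose according to the set $I$ of ordinary blocks with $\xi_i(Y)\leq-t$. Replace $V_T$ by $V_I$, so that the other blocks can be integrated separately. By the bound on the density of $\xi_i(Y)$, each ordinary block outside $I$ contributes a factor
\[
\Ex\big\{1_{\{\xi_i(Y)>-t\}}\,\ee^{-\max\{\xi_i(Y),0\}}\big\}\leq C(t+1)/\sqrt k\leq k^{-2/5}\,.
\]
Also $\ee^{-t}\leq k^{-2/5}$, and at least $m/2$ blocks are ordinary. Lemma~\ref{L:negative} bounds the expectation by $\ee^{Ck^2}k^{-m/5}\sum_q(m^q/q!)^2\leq\ee^{3m}k^{-m/5}$.
\end{proof}

\subsection{$G$ is an arbitrary finite group}\label{S:general}

\begin{proposition}\label{P:orbit}
Fix $\lambda>1$ and $\beta\in(0,1/4]$. There are $\delta,c>0$ such that, for large $d$, every orbit $\Xb=Gv$ of a finite group $G\leq O(d)$ satisfies
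\[
\alpha(\Xb)\leq\exp(-c\,d\,\eta_d)\,.
\]
Moreover, if $\alpha(\Xb)\geq\ee^{-\delta d}$, then $\pc(\Xb)\leq\exp(-c\,d^{1-\beta})$.
\end{proposition}

\begin{proof}
Take $\ve$ as in \eqref{params} and $\delta=\min\{\delta_0,\ve^2\}$. For both assertions we may assume that $\alpha(\Xb)\geq\ee^{-\delta d}$, so that $\|v\|^2\leq d$. Let $N$, $H$ and $H_1$ be as in Lemma~\ref{L:maximal}, and let $W_0$ be the space of vectors fixed by $N$. It is $G$-invariant, and $H_1$ acts on it as a solvable group. Lemma~\ref{L:psi} and Proposition~\ref{P:solvable} give
\[
\ee^{-\delta d}\leq\exp(3\ve d-c_0\dim W_0)\,,
\]
so $\dim W_0\leq d/4$. The orthogonal complement of $W_0$ is spanned by the supports of the small atoms and of the atoms in $\SA$. One of the following three cases therefore occurs.

\vspace{0.2cm}
\noindent(\textit{i}) \emph{The supports of the small atoms span a space of dimension at least $d/4$.} By Lemma~\ref{L:atoms}(ii), of any two atoms, one normalises the other. The projections onto their supports thus commute, and a common orthonormal eigenbasis provides the vectors $e_j$ of Lemma~\ref{L:small}(ii). For a small atom $T$, $W_T$ contains at most $K$ leaves. Each leaf lies in at most $K$ nodes of dimension at most $K$, and by \eqref{others} each such node is a site of at most $K$ atoms. Lemma~\ref{L:small}(ii) applies, and gives $\alpha(\Xb)^2\leq\pc(\Xb)\leq\exp(-d/\sqrt{\log d})$. This implies both assertions.

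\vspace{0.2cm}
\noindent(\textit{ii}) \emph{The atoms $T\in\SA$ with $k_T\leq K$ satisfy $\sum w_T\geq d/4$.} By Lemma~\ref{L:blocks}(i), each contains $\lfloor m_T/3\rfloor$ disjoint 3-cycles of blocks, with supports of dimension $2k_T$. These supports are mutually orthogonal subspaces of $\RR^d$, of total dimension at least $d/8$. We conclude by Lemma~\ref{L:small}(ii), as before.

\vspace{0.2cm}
\noindent(\textit{iii}) \emph{The set $\SF=\{T\in\SA:k_T>K\}$ satisfies $\sum_\SF w_T\geq d/4$.} Its atoms have $M\leq2d/K$ blocks in all. Since $\|v\|^2\leq d$, the blocks that are not ordinary have total dimension at most $d/K$. Let $d'$ be the total dimension of the ordinary blocks that are not fragile. Lemma~\ref{L:positive}, with $J=H$ and $\theta=\tau$, and Lemma~\ref{L:fragile}(i) give
\[
\ee^{-2\delta d}\leq C^M\exp(7\ve\tau d-\tau^2d')\,.
\]
Hence $d'\leq[7/200+1/20000+o(1)]\,d$, and all the blocks that are not fragile have total dimension at most $d/25$. Let $\SF'$ be the set of atoms in $\SF$ for which at least half of the blocks are fragile. Then
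\[
\sum_{T\in\SF'}k_Tm_T\geq\frac d4-\frac{2d}{25}\geq\frac d6\,.
\]
By independence and Lemma~\ref{L:fragile}(ii),
\begin{equation}\label{pbound}
\alpha(\Xb)^2\leq\pc(\Xb)\leq\exp\Big(-\sum_{T\in\SF'}k_Tm_T^{1-\beta}\Big)\,.
\end{equation}
As $m_T\leq d+1$, the second assertion follows.

If the atoms of $\SF'$ with $m_T\leq\log^2d$ satisfy $\sum k_Tm_T\geq d/12$, then \eqref{pbound} gives $\alpha(\Xb)^2\leq\exp[-d/(12\sqrt{\log d})]$, which implies the first assertion. Otherwise, $\SF''=\{T\in\SF':m_T>\log^2d\}$ satisfies $\sum_{\SF''}k_Tm_T\geq d/12$. Let $J$ be the intersection of the normalisers of these atoms. The group $G$ permutes $\SA$, and $|\SA|\leq d$, so
\[
[G:J]\leq d^{|\SF''|}\leq\exp\Big(\sum_{T\in\SF''}m_T\Big)\,.
\]
Lemma~\ref{L:positive}, with $\theta=1$, and Lemma~\ref{L:fragile}(ii) now give
\[
\alpha(\Xb)^2\leq\prod_{T\in\SF''}\big(Ck_T^{-1/5}\big)^{m_T}\leq\exp\Big(-\frac16\sum_{T\in\SF''}k_Tm_T\,\frac{\log k_T}{k_T}\Big)\,.
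\]
By \eqref{km}, $K<k_T\leq\ve^{-1}\log(d+1)$, so $(\log k_T)/k_T\geq c\,\eta_d$. This completes the proof.
\end{proof}

We can now state the main lower bounds. Together with Proposition~\ref{P:construction}, the first one proves \eqref{main}.

\begin{proposition}\label{P:main}
Fix $\lambda>1$ and $s\geq1$, and let $\mu$ be spherically symmetric and satisfy \eqref{conc}.

(i) There is $c>0$ such that, for large $d$, every design with $|\Xb|\leq\lambda^d$ and $\orb(\Xb)\leq\exp(c\,d\,\eta_d)$ satisfies $\Delta(\Xb)\geq c\,\eta_d$.

(ii) For every $\beta>0$ there is $\delta>0$ such that, for large $d$, every design with $|\Xb|\leq\lambda^d$ and $\orb(\Xb)\leq\ee^{\delta d}$ satisfies $\Delta(\Xb)\geq d^{-\beta}$.
\end{proposition}

\begin{proof}
Split $\Xb'=\sqrt d\,\Xb$ into $r=\orb(\Xb)$ orbits. By Lemma~\ref{L:alpha}(ii), with all the indices in $J$, and Proposition~\ref{P:orbit}, we have $\alpha(\Xb')\leq\sqrt r\,\exp(-c'd\,\eta_d)$ for some $c'>0$. For $c\leq c'$, Lemma~\ref{L:alpha}(i) gives $\SD(\Xb')\geq\sigma^2(1+2c'\eta_d)$. Part (i) follows from Lemma~\ref{L:transfer}, for $c$ small enough.

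For (ii), apply Proposition~\ref{P:orbit} with the exponent $\beta'=\min\{\beta/2,1/4\}$, and let $J$ index the orbits with $\alpha<\ee^{-\delta d}$. Lemma~\ref{L:alpha}(ii) gives $\alpha(\Xb')\leq\ee^{-\delta d/2}+\exp(-c\,d^{1-\beta'})$. By Lemmas~\ref{L:alpha}(i) and~\ref{L:transfer}, $\Delta(\Xb)\geq c\,d^{-\beta'}-Cd^{-1/2}$, which exceeds $d^{-\beta}$ for large $d$.
\end{proof}

Taking $\beta=1/4$ and using \eqref{random}, we obtain the following.

\begin{corollary}\label{C:optimal}
Under the assumptions of Proposition~\ref{P:main}, there is $\delta>0$ with the following property. For large $d$, if $|\Xb|\leq\lambda^d$ and the error of $\Xb$ is at most the expected error of the random quantiser $\mathbf R$, then $\orb(\Xb)>\ee^{\delta d}$. In particular, this holds for every optimal quantiser with $\lfloor\lambda^d\rfloor$ points.
\end{corollary}

\section{Conclusions}\label{S:conclusion}

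For spherically symmetric distributions satisfying \eqref{conc}, and for $n=\lfloor\lambda^d\rfloor$ with $\lambda$ fixed and $d$ large, the superiority of random quantisers over the factorial design extends to all transitive designs. The gap can be made to vanish, and $\log\log d/\log d$ is the exact order of the best rate at which it does. Random quantisers can only be matched by designs with exponentially many inequivalent points.

These results are asymptotic. The constant $c_0$ comes from a compactness argument, and the proof requires $\log\log\log d$ to be large. It therefore gives no practical counterpart of the critical dimension $d=7$ found in \cite{PZ1}, and highly symmetric designs may well remain competitive in moderate dimensions. It would be interesting to find the constant in \eqref{main}, if it exists, and to treat the case where $n^{1/d}$ tends to 1 or to infinity.

\end{document}
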